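# Identification and Posterior Consistency of Factor Loadings in High-Dimensional Sparse Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian factor model determines its loading matrix only up to rotation, and zero loadings are the usual remedy. We determine when this remedy works. For every zero pattern of full column rank, we give a rank condition that is necessary and sufficient for almost every loading matrix with that pattern to be globally identified. A second rank condition covers the case where the pattern and the factor dimensionality are unknown. It holds if and only if almost every such matrix is the unique sparsest factor of its covariance and has all its zeros testable at the parametric rate. Both conditions can be decided in randomized polynomial time. Under the second, a spike and slab prior based on the exchangeable Indian buffet process recovers a fixed sparse loading matrix, with all of its zeros, among $e^{o(n)}$ variables. The stick-breaking prior of Ohn and Kim (2022) can fail to do so.

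**Keywords:** factor loading, global identification, Indian buffet process, posterior consistency, rotation, selection consistency.

## 1 Introduction

In factor analysis, a few latent variables account for the dependence among many observed ones. We study the model

$$Y\sim \mathsf N(0,\Sigma),\qquad \Sigma=BB^\top+\sigma^2I, \tag{1.1}$$

where $B$ is a $p\times k$ loading matrix. A factor is interpreted through the variables that load on it. Since $B$ and $BQ$ give the same distribution for every orthogonal $Q$, such an interpretation requires a reason to prefer one rotation. Since Thurstone (1947), the standard reason has been that many loadings are zero.

When the positions of the zeros are known, a Jacobian rank decides local identification. Global identification is harder. Reiersøl (1950) and Anderson and Rubin (1956) gave sufficient conditions. Algina (1980) proposed a necessary and sufficient condition for orthogonal factors, and Bekker (1986) gave a counterexample. For the same rotation problem in structural vector autoregressions, Rubio-Ramírez et al. (2010) obtained a sufficient rank condition and settled the case of exactly $\binom k2$ restrictions. Sturma et al. (2025) developed sufficient graphical criteria that allow unequal noise variances. To our knowledge, general patterns could so far be decided only by general-purpose algebraic elimination.

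Bayesian sparse factor analysis treats the zeros as unknown. Ročková and George (2016) let the prior choose a sparse rotation, and Frühwirth-Schnatter et al. (2024) fix the rotation by a generalized triangular structure. High-dimensional theory has dealt with rotation-invariant quantities, namely the covariance matrix (Pati et al., 2014) and the factor dimensionality (Ohn and Kim, 2022; Ohn et al., 2024). Ohn and Kim (2022, Section 7) asked whether their prior, or any other, consistently selects the individual nonzero loadings.

Our main contribution is an exact solution of the identification problem behind this question. The classical rank conditions for factor $h$ use the rows of $B$ that vanish in column $h$. We fill the remaining rows with Lagrange multipliers of the zero restrictions, and prove that the resulting conditions are necessary as well as sufficient. One consequence is that, when all zeros are testable, loadings that are identified with the pattern known remain identified with the pattern and the factor dimensionality unknown. We then answer both parts of the question of Ohn and Kim for a fixed sparse signal in growing dimension.

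The proofs borrow from rigidity theory. Our multipliers play the role of the equilibrium stresses of Connelly (2005), and our parity argument is adapted from Gortler et al. (2010). Lemma A.2 is a form of the classical linearity of contact loci, which are studied for secant varieties by Chiantini and Ciliberto (2002).

Section 2 states the assumptions and describes the priors. Section 3 contains the identification theorems and Section 4 the posterior asymptotics. Section 5 gives an algorithm and examples, and Section 6 concludes. Proofs are in Appendix A.

### 1.1 Notation

Let $[q]=\{1,\dots,q\}$, and let $e_j$ be a standard basis vector. The $h$-th column of $B$ is $\beta_h$, its column space is $\operatorname{col}(B)$, and $\|B\|_0$ is its number of nonzero entries. We write $\|\cdot\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

Two matrices are *equivalent* if they agree after adding zero columns, permuting columns and changing column signs. The smallest Frobenius distance attainable by these operations is $d(B,B')$. The number of nonzero columns is $\mathsf K^+(B)$, and $\mathsf S(B)$ is the unordered list of their supports. "Almost every" refers to Lebesgue measure.

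## 2 Assumptions and prior distributions

### 2.1 Assumptions

A *pattern* is a tuple $S=(S_1,\dots,S_k)$ of nonempty subsets of $[q]$. We identify it with the set $\{(j,h):j\in S_h\}$, put $N=|S|$, and call the other positions *zeros*. Let $\mathbb R^S$ be the space of $q\times k$ matrices vanishing off $S$.

We observe an independent sample $Y_{1:n}$ from (1.1) in dimension $p_n$, and assume the following.

- **(A1)** $p_n>n$ and $\log p_n=o(n)$.
- **(A2)** The true loading matrix is a fixed $B_0\in\mathbb R^S$ followed by $p_n-q$ zero rows. The true noise variance $\sigma_0^2>0$ is fixed.
- **(A3)** $\mathbb R^S$ contains a matrix of rank $k$.

Section 3 uses only (A3). When $p>2N$, two loading matrices with at most $N$ nonzero entries share a zero row, which determines $\sigma^2$. We therefore formulate identification in terms of $BB^\top$. Put

$$J_B(A)=AB^\top+BA^\top,\qquad T(B)=J_B(\mathbb R^S).$$

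**Definition 2.1.** Let $B\in\mathbb R^S$.

1. $B$ is *identified within its pattern* if every $B'\in\mathbb R^S$ with $B'B'^\top=BB^\top$ is equivalent to $B$.
2. $B$ is the *unique sparsest factor* if every $B'$ with $B'B'^\top=BB^\top$ and $\|B'\|_0\le N$ is equivalent to $B$. Here $B'$ may have any pattern and any number of columns.
3. A zero $(j,h)$ is *testable* at $B$ if $e_j\beta_h^\top+\beta_he_j^\top\notin T(B)$.

Testability says that the score for the loading at $(j,h)$ is not a linear combination of the scores for the free loadings. This is the condition for detecting that loading at the scale $n^{-1/2}$.

**Definition 2.2.** A matrix $B\in\mathbb R^S$ is *regular* if it has rank $k$ and no nonzero skew-symmetric $\Theta$ satisfies $B\Theta\in\mathbb R^S$. A *multiplier* for $B$ is a $q\times k$ matrix $W$ that vanishes on $S$ and makes $B^\top W$ symmetric. Define the $q\times k$ matrix $M_h=M_h(B,W)$ by

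$$\text{row }j\text{ of }M_h=\begin{cases}\text{row }j\text{ of }B,& j\notin S_h,\\ \text{row }j\text{ of }W,& j\in S_h.\end{cases}$$

Our two rank conditions concern the pattern alone.

- **(R1)** There are a regular $B$, a multiplier $W$ and an ordering of the factors such that, for every $h$, the first $h-1$ columns of $M_h$ are linearly independent.
- **(R2)** There are a regular $B$ and a multiplier $W$ such that every $M_h$ has rank $k-1$.

Column $h$ of $M_h$ vanishes, so (R2) implies (R1). With $W=0$, (R1) is the condition of Rubio-Ramírez et al. (2010), and (R2) is the classical condition for oblique factors (Anderson and Rubin, 1956). If a regular matrix exists, the sets $S_h$ are distinct, since two columns with the same support could be rotated.

### 2.2 Priors and their properties

Given weights $\theta_1,\theta_2,\dots$, draw the entries of a $p\times\infty$ matrix independently by

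$$\beta_{jh}\sim(1-\theta_h)\delta_0+\theta_h\,\mathsf{Laplace}(1).$$

Independently, let $\sigma^2\sim\mathsf{IG}(a,b)$ with fixed $a,b>0$. We compare two choices of weights.

- $\mathsf{SSIBP}_p(\alpha,\kappa)$, the prior of Ohn and Kim (2022), has $\theta_h=\prod_{l\le h}\nu_l$ with independent $\nu_l\sim\mathsf{Beta}(\alpha,\kappa+1)$.
- $\mathsf{EIBP}_p(\kappa)$ takes the $\theta_h$ to be the points of a Poisson process on $(0,1)$ with intensity $\theta^{-1}(1-\theta)^\kappa$. This is the exchangeable two-parameter Indian buffet process (Thibaux and Jordan, 2007).

The second prior charges a factor of order $1/\kappa$ for each nonzero loading.

**Lemma 2.1.** *Let $B\sim\mathsf{EIBP}_p(\kappa)$ with $\kappa\ge4p\ge 4q$. Let $N_1$ and $N_2$ count the nonzero entries inside and outside the first $q$ rows. If the sets $S_h$ are distinct, then*

$$\Pi(\mathsf S(B)=S)\ge\tfrac12(2\kappa)^{-N},\qquad \mathbb E\Big[\Big(\frac{\kappa}{4q}\Big)^{N_1}\Big(\frac{\kappa}{4p}\Big)^{N_2}\Big]\le2.$$

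Under the first prior, the charge depends on the column.

**Lemma 2.2.** *Let $S$ be fixed, with column sizes $m_1\ge\dots\ge m_k$. If $B\sim\mathsf{SSIBP}_p(\alpha,\kappa)$ and $p/\kappa\to0$, then, uniformly in $\alpha\in(0,1]$,*

$$\Pi(\mathsf S(B)=S)\asymp\alpha^k\kappa^{-\sum_hhm_h}.$$

## 3 Identification of the loading matrix

### 3.1 Known pattern

**Theorem 3.1.** *Assume (A3). If (R1) holds, almost every $B\in\mathbb R^S$ is identified within its pattern. If (R1) fails, almost every $B\in\mathbb R^S$ is not identified within its pattern.*

In particular, global identification obeys a zero–one law. This is not automatic, because the number of real solutions of a polynomial system usually changes from one open set of parameters to another.

*Remark 1.* Take $q=k$ and let $S_h$ consist of $h$ and its parents in a directed graph, which may have cycles. Then $BB^\top$ is the precision matrix of a linear Gaussian structural equation model with independent errors. Thus (R1) also decides generic global identifiability for these models.

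### 3.2 Unknown pattern and factor dimensionality

**Theorem 3.2.** *Under (A3), the following are equivalent.*

1. *Condition (R2) holds.*
2. *Almost every $B\in\mathbb R^S$ is the unique sparsest factor and has all its zeros testable.*
3. *On a set of positive measure, $B$ is identified within its pattern and has all its zeros testable.*

Testability can be removed from statement 2 unless two supports are nested and nearly equal.

**Corollary 3.3.** *Assume (A3), and suppose that no two columns satisfy both $S_g\subset S_h$ and $2\le|S_h\setminus S_g|\le k-1$. If (R2) holds, almost every $B\in\mathbb R^S$ is the unique sparsest factor. If (R2) fails, almost every $B\in\mathbb R^S$ is not.*

The corollary covers every pattern in which no support contains another.

### 3.3 Unequal noise variances

The results extend to an unknown diagonal noise covariance under a two-row version of the deletion property of Anderson and Rubin (1956). The negative statements extend trivially, and the positive ones by the next result.

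**Proposition 3.4.** *Suppose that $\mathbb R^S$ contains a regular matrix. Suppose also that it contains a matrix which, after any two rows are deleted, has two disjoint sets of rows of rank $k$. Then for almost every $B\in\mathbb R^S$, every $B'$ with $\|B'\|_0\le N$ and $B'B'^\top-BB^\top$ diagonal satisfies $B'B'^\top=BB^\top$.*

## 4 Asymptotic properties of the posterior distribution

Let $\mathbb E_0$ denote expectation under the true distribution. We regard $B_0$ as having $p_n$ rows when necessary.

### 4.1 Entry-level selection consistency

**Theorem 4.1.** *Assume (A1)–(A3) and (R2). A priori, let $B\sim\mathsf{EIBP}_{p_n}(p_n^{1+\delta})$ with $\delta>1$. For almost every $(B_0,\sigma_0^2)$ there is $M>0$ such that*

$$\mathbb E_0\,\Pi\Big(\mathsf S(B)=S,\ \ d(B,B_0)+|\sigma^2-\sigma_0^2|\le M\sqrt{\frac{\log p_n}{n}}\ \Big|\ Y_{1:n}\Big)\to1.$$

The event includes $\mathsf K^+(B)=k$. The prior uses no knowledge of $k$, $q$ or the sparsity.

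### 4.2 Inconsistency of the stick-breaking prior

Let $S^\circ$ be the $7\times4$ pattern with one zero in each row, placed in columns $1,2,3,4,2,3,4$ respectively. It satisfies (R2) by Example 5.1 below.

**Theorem 4.2.** *Assume (A1) and (A2) with $S=S^\circ$. A priori, let $B\sim\mathsf{SSIBP}_{p_n}(\alpha_n,p_n^{1+\delta})$ with any $\delta>0$ and $\alpha_n\in(0,1]$. For almost every $(B_0,\sigma_0^2)$,*

$$\mathbb E_0\,\Pi(\mathsf S(B)=S^\circ\mid Y_{1:n})\to0.$$

This includes the hyperparameters for which Ohn and Kim (2022) prove consistency of the factor dimensionality. The cause is Lemma 2.2. A triangular rotation has more nonzero entries than the truth, but it places them in cheaper columns.

### 4.3 Necessity of the rank condition

**Proposition 4.3.** *Assume (A2) and (A3). If (R2) fails, at least one of the following holds.*

1. *No estimator is consistent in $d$ for almost every $B_0\in\mathbb R^S$, even if it uses $S$ and $\sigma_0^2$.*
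2. *There is a zero $(j,h)$ with the following property. For almost every $B_0$ there is a matrix $A$, supported on $S\cup\{(j,h)\}$ and with $A_{jh}=1$, such that the laws of $Y_{1:n}$ under $B_0$ and $B_0+t_nA$ merge in total variation whenever $t_n=o(n^{-1/4})$.*

## 5 Checking the rank conditions

The following procedure decides both conditions in exact arithmetic.

- Draw $B\in\mathbb R^S$ and a symmetric $q\times q$ matrix $G$, with free entries independent and uniform on $[H]$. If $B$ is not regular, reject both conditions.
- Let $\Omega$ be the orthogonal projection of $G$ onto $T(B)^\perp$, and set $W=\Omega B$.
- Accept (R2) if every $M_h$ has rank $k-1$.
- Starting from $I=[k]$, repeatedly delete any $h\in I$ for which the columns of $M_h$ indexed by $I\setminus\{h\}$ are independent. Accept (R1) if $I$ becomes empty.

The order of deletion is immaterial, since a deletable index stays deletable. By facts (F2) and (F4) in Appendix A.2, $W$ is a multiplier and every multiplier arises in this way. Acceptance is therefore always correct.

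If a condition holds, rejection requires a nonzero polynomial in $(B,G)$ to vanish. One may take the product of $\det(B^\top B)$, the Gram determinant of $J_B$ on $\mathbb R^S$, and one minor of each $M_h$ with denominators cleared. Its degree is at most $8k^2N$, so the error probability is at most $8k^2N/H$ (Schwartz, 1980).

**Example 5.1 (few zeros).** Let $k\ge2$. For $h\in[k]$, let row $h$ have its only zero in column $h$. For each pair $\{g,h\}\subset\{2,\dots,k\}$, add one row whose only zero is in one of these two columns.

Take the first $k$ rows of $B$ to be $\mathbf 1\mathbf 1^\top-I$. If the row for $\{g,h\}$ has its zero in column $h$, take it to be $e_g^\top$. For a skew-symmetric $\Theta$ with $B\Theta\in\mathbb R^S$, the added rows force $\Theta_{gh}=0$ for $g,h\ge2$, and the first rows then force $\Theta_{1h}=0$. Hence $B$ is regular.

The matrix $W$ consisting of $I_k$ followed by zero rows is a multiplier, and $M_h$ contains the rows $e_g^\top$ for all $g\ne h$. So (R2) holds with only $\binom k2+1$ zeros. With $W=0$ it would require $k(k-1)$ zeros. The pattern $S^\circ$ is of this form. None of its columns has three zeros, so even (R1) cannot be verified for it with $W=0$.

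**Example 5.2 (local conditions do not suffice).** Let $q=k=4$ and $S_h=\{h,h+1\}$ modulo 4. The identity matrix is regular. At any regular $B$, a dimension count shows that $T(B)$ consists of all symmetric matrices vanishing at $(1,3)$ and $(2,4)$. Thus every zero is testable at almost every $B$. However, row $j$ of any multiplier is a multiple of row $j+2$ of $B$, so every $M_h$ has rank at most two. Condition (R1) fails, and almost no $B$ is identified within its pattern.

## 6 Concluding remarks

Two rank conditions describe when zeros remove the rotational indeterminacy of a factor model. The second also suffices for an exchangeable Indian buffet posterior to recover the whole loading matrix.

Two questions remain. For the nested patterns excluded from Corollary 3.3, we characterize uniqueness of the sparsest factor only jointly with testability. Also, the identification theorems hold for patterns of every size, but Theorem 4.1 keeps the nonzero block fixed. Letting it grow, as Ohn and Kim (2022) do for the factor dimensionality, would require control of the constants in Lemma A.4.

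## Appendix A: Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 2.1.* By Poisson marking, the numbers of columns having the various nonempty supports $V\subset[p]$ are independent Poisson variables. For $|V|=m$ the mean is

$$\mu_m=\int_0^1\theta^{m-1}(1-\theta)^{p-m+\kappa}d\theta=\frac{(m-1)!}{\prod_{i=0}^{m-1}(p+\kappa-i)}.$$

Hence $(2\kappa)^{-m}\le\mu_m\le(m-1)!\,\kappa^{-m}$. For $x,y>0$ with $qx+py\le\kappa/2$,

$$\sum_V\mu_{|V|}\,x^{|V\cap[q]|}y^{|V\setminus[q]|}\le\sum_{m\ge1}\frac1m\Big(\frac{qx+py}{\kappa}\Big)^m\le\log2.$$

Taking $x=y=1$ gives $\Pi(\mathsf S(B)=S)\ge\frac12\prod_h\mu_{|S_h|}$. Taking $x=\kappa/(4q)$ and $y=\kappa/(4p)$ in the Poisson generating function gives the second bound. ∎

*Proof of Lemma 2.2.* For a fixed integer $r\ge1$ we have $\mathbb E\nu_1^r\asymp\alpha\kappa^{-r}$. Suppose that the nonzero columns occupy positions $h_1<\dots<h_k$ and have sizes $m'_1,\dots,m'_k$. Put $h_0=0$ and $r_i=m'_i+\dots+m'_k$. Such an arrangement has probability at most

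$$\mathbb E\prod_i\theta_{h_i}^{m'_i}=\prod_i(\mathbb E\nu_1^{r_i})^{h_i-h_{i-1}}.$$

Summing over positions gives $O(\alpha^k\kappa^{-\sum_i r_i})$, and $\sum_ir_i=\sum_iim_i'\ge\sum_iim_i$. This proves the upper bound.

The arrangement with $h_i=i$ and $m_i'=m_i$ has probability at least

$$\mathbb E\Big[\prod_{i\le k}\nu_i^{r_i}\Big(1-p\sum_h\theta_h\Big)\Big].$$

After tilting by $\prod_i\nu_i^{r_i}$, the $\nu_l$ remain independent and have means at most $(N+1)/\kappa$. The tilted mean of $p\sum_h\theta_h$ is thus $O(p/\kappa)$, which proves the lower bound. ∎

### A.2 Auxiliary results

Orthogonal complements of $T(B)$ are taken among symmetric matrices. We use four facts about matrices $B\in\mathbb R^S$ of rank $k$.

**(F1)** $J_B(A)=0$ if and only if $A=B\Theta$ with $\Theta$ skew-symmetric. Indeed, multiplying $J_B(A)=0$ on the right by $B(B^\top B)^{-1}$ shows that $A=B\Theta$, and then $\Theta+\Theta^\top=0$. So $B$ is regular exactly when $J_B$ is injective on $\mathbb R^S$.

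**(F2)** $\Omega\perp T(B)$ if and only if $\Omega B$ vanishes on $S$. The multipliers are exactly these matrices $\Omega B$. To see this, given $W$, put $B^+=(B^\top B)^{-1}B^\top$ and

$$\Omega=WB^++(WB^+)^\top-(B^+)^\top B^\top WB^+.$$

Then $\Omega$ is symmetric and $\Omega B=W$. Consequently, a zero is testable exactly when some multiplier is nonzero there.

**(F3)** $c\in\ker M_h$ if and only if $Bc$ vanishes off $S_h$ and $Wc$ vanishes on $S_h$.

**(F4)** Suppose that a regular matrix exists. Then almost every $B$ is regular. Let

$$\mathcal M=\{(B,\Omega):B\text{ regular},\ \Omega\perp T(B)\}.$$

The map $\Omega\mapsto(\Omega B)|_S$ is half the adjoint of $J_B$, so it is onto. Hence $\mathcal M$ is a smooth manifold, whose tangent vectors are the pairs $(C,\dot\Omega)$ with $C\in\mathbb R^S$, $\dot\Omega$ symmetric and

$$(\Omega C+\dot\Omega B)|_S=0. \tag{A.1}$$

Every $C\in\mathbb R^S$ occurs in such a pair. The projection onto $T(B)^\perp$ is $I-J_B(J_B^*J_B)^{-1}J_B^*$, which is rational in $B$. Therefore a polynomial in $(B,\Omega)$ either vanishes on all of $\mathcal M$, or is nonzero for almost every $B$ and almost every $\Omega\perp T(B)$.

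**Lemma A.1.** *Let $\phi(B)$ denote either $BB^\top$ or its off-diagonal part. Suppose that $\phi$ has injective derivative at some point of $\mathbb R^S$. Then almost every $B\in\mathbb R^S$ has the following property. If $B'$ has no zero column, has support $S'$ with $|S'|\le N$, and satisfies $\phi(B')=\phi(B)$, then $|S'|=N$. Moreover, $\phi$ maps neighborhoods of $B$ in $\mathbb R^S$ and of $B'$ in $\mathbb R^{S'}$ diffeomorphically onto the same manifold.*

*Proof.* We use basic dimension theory of semialgebraic sets (Bochnak et al., 1998). There are finitely many $S'$. The real Zariski closure $V_{S'}$ of $\phi(\mathbb R^{S'})$ is irreducible of dimension at most $N$, and $\dim V_S=N$. Let $E$ be the union of the following sets:

- the singular locus of $V_S$;
- the intersections $V_S\cap V_{S'}$ with $V_{S'}\ne V_S$;
- the images of the points of each $\mathbb R^{S'}$, including $\mathbb R^S$, at which the derivative has rank less than $N$.

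Each is semialgebraic of dimension less than $N$. Since $\phi$ is an immersion almost everywhere on $\mathbb R^S$, almost every $B$ has $\phi(B)\notin E$.

For such $B$, the derivative has rank $N$ at both $B$ and $B'$, we have $V_{S'}=V_S$, and $V_S$ is an $N$-dimensional manifold near $\phi(B)$. The inverse function theorem completes the proof. ∎

For subspaces $K_1,\dots,K_k$ of $\mathbb R^k$ with $e_h\in K_h$, put

$$\mathcal K=\{\Theta\in\mathbb R^{k\times k}:\Theta e_h\in K_h\text{ for all }h\},\qquad L=\{\Theta+\Theta^\top:\Theta\in\mathcal K\}.$$

Consider the following two properties.

- **(K1)** $\mathcal K$ contains no nonzero skew-symmetric matrix.
- **(K2)** $cc^\top\in L$ for every $c\in\bigcup_hK_h$.

**Lemma A.2.** *Suppose that a regular matrix exists. Then almost every $B\in\mathbb R^S$ has a multiplier $W$ that is nonzero at every testable zero and for which the spaces $K_h=\ker M_h$ satisfy (K1) and (K2).*

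*Proof.* Let $\Omega_h$ be the principal submatrix of $\Omega$ on $S_h$. Let $F_h$ be its kernel, viewed as a space of vectors in $\mathbb R^q$ supported on $S_h$. By (F4), for almost every $B$ we can choose $\Omega\perp T(B)$ such that each $\Omega_h$ has its largest rank over $\mathcal M$ and $W=\Omega B$ is nonzero at every testable zero. These ranks are constant near $(B,\Omega)$ in $\mathcal M$.

Let $y\in F_h$. Along a smooth curve in $\mathcal M$ through $(B,\Omega)$, extend $y$ smoothly so that $\Omega_h(t)y(t)=0$. Differentiating and multiplying by $y^\top$ gives

$$y^\top\dot\Omega y=0\quad\text{for every tangent vector }(C,\dot\Omega). \tag{A.2}$$

Put $L'=\{J_B(A):Ae_g\in F_g\text{ for all }g\}$, and let $\dot\Omega$ be any symmetric matrix orthogonal to $L'$. For each $g$, the restriction of $\dot\Omega\beta_g$ to $S_g$ is orthogonal to $F_g$, so it lies in the range of $\Omega_g$. Thus (A.1) can be solved for $C$, and (A.2) applies to $\dot\Omega$. It follows that $yy^\top\in L'$.

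In particular, $(v^\top y)^2=0$ whenever $v\perp\operatorname{col}(B)$. So $F_h\subset\operatorname{col}(B)$, and (F3) gives $F_h=BK_h$. Hence $L'=BLB^\top$, which proves (K2). Finally, $B\Theta\in\mathbb R^S$ for all $\Theta\in\mathcal K$, so regularity gives (K1). ∎

**Lemma A.3.** *Assume (K1) and (K2), and suppose that every orthogonal matrix in $\mathcal K$ is diagonal.*

*(a) After relabeling, $K_h\cap\operatorname{span}(e_1,\dots,e_h)=\mathbb Re_h$ for every $h$.*

*(b) If also $e_g\notin K_h$ whenever $g\ne h$, then $K_h=\mathbb Re_h$ for every $h$.*

*Proof.* We use induction on $k$. The case $k=1$ is trivial.

*Step 1: some $K_h$ is a line.* Suppose that all the $K_h$ have dimension at least two. By (K1), $\mathcal K$ and $L$ have the same dimension $D$. By (K2), $f(\Theta)=\Theta\Theta^\top$ maps $\mathcal K$ into $L$. It is proper because $\operatorname{tr}f(\Theta)=\|\Theta\|_{\mathrm F}^2$.

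Let $\mathcal Z\subset\mathcal K$ consist of the matrices with a zero column. Then $f(\mathcal Z)$ is closed and semialgebraic, of dimension at most $D-2$. Thus $\mathcal Y=L\setminus f(\mathcal Z)$ is a connected open set. Column sign changes act freely on $f^{-1}(\mathcal Y)$, so $f$ induces a proper smooth map

$$\bar f:f^{-1}(\mathcal Y)/\{\pm1\}^k\longrightarrow\mathcal Y$$

between $D$-dimensional manifolds without boundary.

For a proper smooth map between such manifolds with connected target, all regular values have the same number of preimages modulo two (Outerelo and Ruiz, 2009). The point $-I\in\mathcal Y$ has no preimage. The point $I\in\mathcal Y$ has exactly one, namely the class of diagonal sign matrices. It is a regular value, because the derivative of $f$ at $I$ is the isomorphism $\Theta\mapsto\Theta+\Theta^\top$. This is a contradiction.

*Step 2: removing that line.* Relabel so that $K_k=\mathbb Re_k$, and put $K_h'=K_h\cap e_k^\perp$ for $h<k$. Let $c\in K_h'$ and write $cc^\top=\Theta+\Theta^\top$ with $\Theta\in\mathcal K$. The last column of $\Theta$ is a multiple of $e_k$, and the last row of $cc^\top$ vanishes. Hence the last row and column of $\Theta$ vanish, so the $K_h'$ satisfy (K2) in $\mathbb R^{k-1}$.

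They inherit the other hypotheses, by extending skew-symmetric matrices with a diagonal entry $0$ and orthogonal matrices with a diagonal entry $1$. Induction proves (a).

*Step 3: proof of (b).* Induction gives $K_h'=\mathbb Re_h$ for $h<k$. Let $\mathcal G$ be the set of $g<k$ with $\dim K_g=2$, and suppose that it is nonempty. For $g\in\mathcal G$, let $c^g\in K_g$ be the vector with $c^g_k=1$ and $c^g_g=0$. Put

$$P(g)=\{l<k:c^g_l\ne0\}.$$

This set is nonempty because $e_k\notin K_g$. Choose $g$ minimizing $|P(g)|$, put $c=c^g$, and write $cc^\top=\Theta+\Theta^\top$ with $\Theta\in\mathcal K$. The $(k,l)$ entries give $\Theta_{kl}=c_l$ for $l<k$.

Fix $l\in P(g)$. Since $\Theta_{kl}\ne0$, we have $l\in\mathcal G$ and $\Theta e_l=c_lc^l+\Theta_{ll}e_l$. If $m<k$ and $m\notin P(g)$, then $\Theta_{km}=0$, so $\Theta e_m\in\mathbb Re_m$. The $(m,l)$ entry therefore gives

$$0=c_mc_l=\Theta_{ml}+\Theta_{lm}=c_l\,c^l_m.$$

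Hence $P(l)\subset P(g)\setminus\{l\}$, contradicting the choice of $g$. ∎

### A.3 Proofs for Section 3

We discard the null set of matrices in $\mathbb R^S$ that have rank less than $k$ or vanish somewhere on $S$.

*Proof of Theorem 3.1.* Assume (R1). By (F4), almost every $B$ has a multiplier $W=\Omega B$ with the independence property in (R1). Let $B'\in\mathbb R^S$ satisfy $B'B'^\top=BB^\top$, so that $B'=BQ$ with $Q$ orthogonal.

Lemma A.1 gives $T(B')=T(B)$. Hence $\Omega B'=WQ$ vanishes on $S$, and $Qe_h\in\ker M_h$ by (F3). Condition (R1) first gives $Qe_k=\pm e_k$. If $Qe_g=\pm e_g$ for all $g>h$, then $Qe_h\in\operatorname{span}(e_1,\dots,e_h)$, and (R1) gives $Qe_h=\pm e_h$. So $Q$ is diagonal.

Now suppose that (R1) fails. If there is no regular matrix, the constant rank theorem shows that almost every $B$ lies on a positive-dimensional fiber of $B\mapsto BB^\top$, and we are done.

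Otherwise, take $W$ from Lemma A.2. The conclusion of Lemma A.3(a) would imply (R1), so $\mathcal K$ contains a nondiagonal orthogonal matrix $Q$. Then $BQ\in\mathbb R^S$. If $Q$ were a signed permutation, the supports along one of its nontrivial cycles would be cyclically nested, hence equal, which contradicts regularity. Since $B$ has rank $k$, the matrix $BQ$ is not equivalent to $B$. ∎

*Proof of Theorem 3.2.* Assume (R2). By (F4), almost every $B$ is regular and has a multiplier $W=\Omega B$ with $\ker M_h=\mathbb Re_h$ for all $h$.

*Uniqueness.* Let $B'$ have no zero column, with $\|B'\|_0\le N$ and $B'B'^\top=BB^\top$. Multiply one column $y$ of $B'$ by $\sqrt{1+t}$. This leaves the image of the derivative on $\mathbb R^{S'}$ unchanged. By Lemma A.1, for small $t>0$ there is $B(t)\in\mathbb R^S$ with

$$B(t)B(t)^\top=BB^\top+t\,yy^\top,\qquad T(B(t))=T(B).$$

The columns of $B(t)$ lie in $\operatorname{col}(B)$, and $\Omega B(t)$ vanishes on $S$. By (F3), column $h$ of $B(t)$ is a multiple of $\beta_h$. Thus $yy^\top=BDB^\top$ for a diagonal $D$, which must have rank one.

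So every column of $B'$ is a multiple of a column of $B$. Each $\beta_h$ occurs because the column spaces agree, and it occurs only once because $\|B'\|_0\le N$. The multiples are then $\pm1$.

*Testability.* Suppose that a zero $(j,h)$ is untestable on a set of positive measure. By (F2) and (F4), $(\Omega B)_{jh}$ vanishes on all of $\mathcal M$. Hence (A.1) also holds at the position $(j,h)$ for every tangent vector.

At a pair $(B,\Omega)$ as above, untestability gives a matrix $A$ supported on $S\cup\{(j,h)\}$ with $A_{jh}=1$ and $J_B(A)=0$. For every tangent vector,

$$0=\langle A,\Omega C+\dot\Omega B\rangle=\langle\Omega A,C\rangle+\tfrac12\langle\dot\Omega,J_B(A)\rangle=\langle\Omega A,C\rangle.$$

Since $C\in\mathbb R^S$ is arbitrary, $\Omega A$ vanishes on $S$. Write $A=B\Theta$ with $\Theta$ skew-symmetric. By (F3), $\Theta e_g\in\ker M_g=\mathbb Re_g$ for every $g\ne h$. Skew-symmetry forces $\Theta=0$, contradicting $A_{jh}=1$. This proves that statement 1 implies statement 2, which clearly implies statement 3.

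*Statement 3 implies statement 1.* By Theorem 3.1, a regular matrix exists. Choose a regular $B$ in the given set and a multiplier $W$ as in Lemma A.2. As in the proof of Theorem 3.1, every orthogonal matrix in $\mathcal K$ is diagonal. If (R2) fails, Lemma A.3(b) gives $e_g\in\ker M_h$ for some $g\ne h$. By (F3) and the distinctness of the supports,

$$S_g\subsetneq S_h,\qquad W_{jg}=0\quad\text{for all }j\in S_h\setminus S_g. \tag{A.3}$$

By the choice of $W$, these zeros are untestable, a contradiction. ∎

*Proof of Corollary 3.3.* The positive assertion is part of Theorem 3.2. Suppose that (R2) fails and that $B$ is the unique sparsest factor on a set of positive measure. The preceding paragraph gives such a $B$ and a pair as in (A.3), with $(j,g)$ untestable for every $j\in R:=S_h\setminus S_g$.

If $|R|\ge k$, the rows of $B$ indexed by $R$ are dependent, since they lie in $e_g^\perp$. Choose $w\ne0$ supported on $R$ with $B^\top w=0$. Then $we_g^\top$ is a multiplier that is nonzero at an untestable zero, which is impossible.

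If $|R|=1$, choose $i\in S_g$ and rotate columns $g$ and $h$ so that entry $(i,g)$ vanishes. This rotation is not a signed permutation. The new columns have at most $2|S_h|-1=|S_g|+|S_h|$ nonzero entries, contradicting uniqueness. The hypothesis excludes all other values of $|R|$. ∎

*Proof of Proposition 3.4.* Almost every $B$ is regular and has the deletion property. Put $U=\operatorname{col}(B)$. For $i\ne j$, express row $i$ through each of two disjoint sets of rows avoiding $i$ and $j$. This gives $u,v\in U^\perp$ with $u_i=v_i=1$ and $u_j=v_j=0$, whose supports meet only at $i$.

If $J_B(A)=D$ is diagonal, then $D_{ii}=u^\top Dv=0$. So Lemma A.1 applies to the off-diagonal map. Delete the zero columns of $B'$. Since the derivative at $B'$ is injective, every column $y$ of $B'$ has at least two nonzero entries. For $j$ in its support, equality of the tangent spaces gives

$$e_jy^\top+ye_j^\top=J_B(A)+D$$

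with $D$ diagonal. The vectors $u,v$ above show that $D_{ii}=0$ for $i\ne j$. Now multiply on the left by a vector of $U^\perp$ with $j$-th entry one, and on the right by any vector of $H_j=\{v\in U^\perp:v_j=0\}$. This gives $y\perp H_j$.

Two different indices give distinct hyperplanes $H_j$ of $U^\perp$, so $y\in U$. Hence the diagonal matrix $B'B'^\top-BB^\top$ annihilates $U^\perp$. No coordinate vanishes identically on $U^\perp$, so this matrix is zero. ∎

### A.4 Proofs for Section 4

**Lemma A.4.** *Under (R2), almost every $B_0\in\mathbb R^S$ admits $\eta,C>0$ with the following property. If $B$ has $q$ rows, $\|B\|_0\le N$ and $\|BB^\top-B_0B_0^\top\|\le\eta$, then $\mathsf S(B)=S$ and*

$$d(B,B_0)\le C\|BB^\top-B_0B_0^\top\|.$$

*Proof.* Write each such $B$ with exactly $N$ columns by adding or deleting zero columns. A sequence with $BB^\top\to B_0B_0^\top$ is bounded, and its limit points have at most $N$ nonzero entries. By Theorem 3.2 they are equivalent to $B_0$, so $d(B,B_0)\to0$.

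After alignment, $B$ is eventually nonzero throughout $S$, and hence zero elsewhere. Injectivity of $J_{B_0}$ on $\mathbb R^S$ gives the Lipschitz bound. ∎

*Proof of Theorem 4.1.* As in Doob (1949), we first average over the prior. Write $p=p_n$, $\kappa=p^{1+\delta}$ and $\epsilon_n=\sqrt{\log p/n}$. Let $\Sigma_*$ be the leading block of $\Sigma$ of order $q+2N+1$, and let $\widehat\Sigma_*$ be the same block of $n^{-1}\sum_iY_iY_i^\top$. Define

$$\mathcal A_1=\{N_1\ge N,\ N_1+N_2>N\},\qquad \mathcal A_2=\{N_2>2N\},$$

$$\mathcal A_3=\{\|\Sigma_*^{-1/2}\widehat\Sigma_*\Sigma_*^{-1/2}-I\|>M_1\epsilon_n\},$$

and let $\mathcal A$ be their union. Let $\mathbb P$ be the joint law of the parameters and data under the prior. Lemma 2.1 and Markov's inequality give

$$\mathbb P(\mathcal A_1)\le2(4q/\kappa)^N\,4p^{-\delta},\qquad\mathbb P(\mathcal A_2)\le2(4p^{-\delta})^{2N+1}.$$

The event $\mathcal A_3$ concerns a standard Wishart matrix of fixed order. Since $\epsilon_n\to0$, Bernstein's inequality gives $\mathbb P(\mathcal A_3)\le Cp^{-cM_1^2}$ for large $n$. With $M_1$ large and $\delta>1$, we obtain $\mathbb P(\mathcal A)\le C\kappa^{-N}p^{-\delta}$.

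Let $\pi_S$ be the prior law of the nonzero loadings and $\sigma^2$, given $\mathsf S(B)=S$. It does not depend on $n$ and is equivalent to Lebesgue measure. By Lemma 2.1,

$$\int\mathbb E_0\Pi(\mathcal A\mid Y_{1:n})\,d\pi_S(B_0,\sigma_0^2)\le\frac{\mathbb P(\mathcal A)}{\Pi(\mathsf S(B)=S)}\le Cn^{-\delta}.$$

The right side is summable. Hence $\mathbb E_0\Pi(\mathcal A\mid Y_{1:n})\to0$ for almost every $(B_0,\sigma_0^2)$.

With probability tending to one, the true parameter also lies outside $\mathcal A_3$. On that event, every parameter outside $\mathcal A$ satisfies $\|\Sigma_*-\Sigma_{0*}\|\le C\epsilon_n$. Since $N_2\le2N$, one of the rows $q+1,\dots,q+2N+1$ of $B$ vanishes, so $|\sigma^2-\sigma_0^2|\le C\epsilon_n$.

The first $q$ rows $B_1$ of $B$ therefore satisfy $\|B_1B_1^\top-B_0B_0^\top\|\le 2C\epsilon_n$. Outside $\mathcal A_1$ we have $N_1\le N$. Lemma A.4 now gives $\mathsf S(B_1)=S$ and $d(B_1,B_0)=O(\epsilon_n)$. In particular $N_1=N$, so $N_2=0$ outside $\mathcal A_1$. ∎

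*Proof of Theorem 4.2.* Let $S^\triangle=\{(j,h):h\le j\le7,\ h\le4\}$. Its column sizes are $7,6,5,4$, whereas those of $S^\circ$ are $6,5,5,5$. With $\kappa=p_n^{1+\delta}$, Lemma 2.2 gives

$$\frac{\Pi(\mathsf S(B)=S^\circ)}{\Pi(\mathsf S(B)=S^\triangle)}\asymp\frac{\kappa^{-51}}{\kappa^{-50}}=\frac1\kappa. \tag{A.4}$$

Almost every $B_0$ is regular, has all its zeros testable, and has a nonsingular leading $4\times4$ block. Let $E$ be the unit matrix at the zero $(1,1)$. For $(B,t)\in\mathbb R^{S^\circ}\times\mathbb R$ near $(B_0,0)$, let $\tau(B,t)\in\mathbb R^{S^\triangle}$ be the rotation of $B+tE$ that is lower triangular with positive diagonal.

The map $\tau$ is smooth between spaces of dimension 22. By regularity and testability, $\tau\tau^\top$ has injective derivative at $(B_0,0)$. So $\tau$ is a local diffeomorphism.

Choose a small ball $\mathcal V$ about $B_0$ and a compact interval $\mathcal I\subset(0,\infty)$ with $\sigma_0^2$ in its interior. Let $\ell_n$ be the likelihood. With probability tending to one, the sample covariance of the first seven variables is bounded by a constant. On this event,

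$$|\log\ell_n(\tau(B,t),\sigma^2)-\log\ell_n(B,\sigma^2)|\le Cn|t|$$

uniformly on $\mathcal V\times\mathcal I$ for small $t$. Changing variables by $\tau$ and restricting to $|t|\le1/n$ yields

$$\int\ell_n\,d\pi_{S^\triangle}\ge\frac cn\int_{\mathcal V\times\mathcal I}\ell_n\,d\pi_{S^\circ}.$$

Let $\mathcal B$ be the event that $\mathsf S(B)=S^\circ$ and that $(B,\sigma^2)\in\mathcal V\times\mathcal I$ up to equivalence. By (A.4) and sign symmetry,

$$\Pi(\mathcal B\mid Y_{1:n})\le Cn/\kappa\to0.$$

Given $\mathsf S(B)=S^\circ$, the two priors of Section 2.2 induce the same law $\pi_{S^\circ}$, and hence the same posterior. Theorem 4.1 therefore gives $\Pi(\mathcal B\mid\mathsf S(B)=S^\circ,Y_{1:n})\to1$ in probability. Dividing the two probabilities proves the theorem. ∎

*Proof of Proposition 4.3.* Suppose that (R1) fails and that an estimator is consistent outside a null set $\mathcal N\subset\mathbb R^S$. Put $\phi(B)=BB^\top$. Any two points outside $\mathcal N$ in the same fiber of $\phi$ must be equivalent.

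If no regular matrix exists, the constant rank theorem and Fubini's theorem give a fiber with infinitely many points outside $\mathcal N$, a contradiction. Otherwise, $\phi$ is an immersion almost everywhere and $\phi(\mathcal N)$ has zero $N$-dimensional Hausdorff measure. So almost every $B$ has its whole fiber outside $\mathcal N$, which contradicts Theorem 3.1. Thus alternative 1 holds.

Suppose that (R1) holds. By Theorems 3.1 and 3.2 and (F4), some zero $(j,h)$ is untestable at every regular $B_0$. Choose $A$ with the stated support, $A_{jh}=1$ and $J_{B_0}(A)=0$. Replacing $B_0$ by $B_0+t_nA$ changes the covariance by $t_n^2AA^\top$. The Kullback–Leibler divergence between the two sample laws is $O(nt_n^4)$, and Pinsker's inequality gives alternative 2. ∎
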